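# A Convex Lyapunov Function for Semi-algebraic Data and the Exact Step Sizes of PALM Near Consistent Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonconvex theory of proximal alternating linearized minimization (PALM) relies on a sufficient decrease of the objective, and hence on steps shorter than $1/L$. We develop a local theory that uses neither this decrease nor the Kurdyka-Łojasiewicz inequality. For any finite family of semi-algebraic functions, we construct near any point a strongly convex function along whose gradient the whole family satisfies an approximate Euler identity. We then find all steps $1/(\gamma L)$ for which PALM converges locally on every *consistent* semi-algebraic problem, meaning one whose terms have a common minimizer. The Hessian of the coupling and the block Lipschitz moduli are assumed locally Lipschitz, while the nonsmooth terms need only be lower semicontinuous. The exact range is $\gamma>1/2$ for one block, $\gamma\ge 3/4$ for two blocks, and $\gamma>1$ for three or more. With one or two blocks, the iterates also satisfy estimates of the kind that Fejér monotonicity gives in the convex case. We apply the result to exact sparse nonnegative matrix factorization.

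**Key words:** Alternating minimization, Fejér monotonicity, Lipschitz stratification, Lyapunov function, semi-algebraic optimization, step size.

**Mathematics Subject Classification (2020):** 90C26, 65K05, 14P10, 49J52.

## 1 Introduction

First order methods owe their convergence to one of two mechanisms. On convex problems, a distance to the solutions decreases [3]. This argument is indifferent to the monotonicity of the objective and tolerates long steps. On nonconvex problems, one shows that the objective decreases sufficiently and then invokes the Kurdyka-Łojasiewicz (KL) inequality [2].

Bolte, Sabach and Teboulle [6] made the second mechanism into a general recipe and applied it to the problem

$$(M)\qquad \text{minimize }\ \Psi(z):=\sum_{i=1}^p f_i(x_i)+H(z),\qquad z=(x_1,\dots,x_p).$$

Their algorithm PALM takes a proximal gradient step of length $1/(\gamma L_i)$ in each block in turn, where $L_i$ is the Lipschitz modulus of $\nabla_iH$ in that block. The recipe requires $\gamma>1$, whatever the number of blocks. They also observe that for convex $f_i$ the decrease persists for $\gamma>1/2$ [6, Remark 3.2]. Between these two values the recipe is silent on nonconvex problems. This raises a basic question: how much of the convex mechanism survives when convexity is replaced by semi-algebraicity?

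In general, very little survives, since for $\gamma\le1$ PALM can oscillate between global minimizers (Remark 4.1). The situation is different for *consistent* problems, in which $f_1,\dots,f_p$ and $H$ have a common minimizer. This class contains feasibility problems, noiseless sparse and low rank recovery, and exact constrained matrix factorization. For it we obtain a complete local answer.

**Theorem 1.1.** *Fix $p\ge1$ and $\gamma>0$. Consider the consistent semi-algebraic problems (M) with $p$ blocks in which $\nabla^2H$ and the moduli $L_i$ are locally Lipschitz (Assumption A below). PALM with parameter $\gamma$ is locally convergent at every solution of every such problem if and only if*

$$\gamma>\tfrac12\quad(p=1),\qquad\qquad \gamma\ge\tfrac34\quad(p=2),\qquad\qquad \gamma>1\quad(p\ge3).$$

Sufficiency for $\gamma>1$ follows from [2, 6]. The substance of the theorem is convergence for $\gamma\le1$, where $\Psi$ need not decrease, together with the sharpness of the bounds. The sets and functions involved may be arbitrarily singular, the solutions need not be isolated, and no transversality is assumed.

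The proof rests on a result that concerns no particular algorithm (Theorem 3.1). Given finitely many semi-algebraic functions and a Lipschitz Riemannian metric, we construct near any point $\bar z$ a strongly convex function $W$, which behaves like $\frac12\|z-\bar z\|^2\log(1/\|z-\bar z\|)$. Relative to $W$, all the given functions look positively homogeneous. The errors are smaller than the main terms by a logarithmic factor. A Lyapunov computation that works for cones and quadratic forms can therefore be repeated for semi-algebraic data. For one or two blocks this gives

$$\sup_k\|z^k-\bar z\|\le C\|z^0-\bar z\|,\qquad \sum_{k\ge1}\big(\Psi(z^k)-\min\Psi\big)\le C\|z^0-\bar z\|^2$$

for starting points near a solution $\bar z$. No KL exponent appears in these bounds. We do not claim that the sequence has finite length.

The closest earlier results concern alternating projections, which is PALM with two indicator functions, $H=\frac12\|x-y\|^2$ and $\gamma=1$. Local convergence is proved under regularity or transversality conditions in [8, 15, 18]. For general semi-algebraic sets, [8, Theorem 7.3] locates the cluster points in the intersection without proving convergence. With this coupling and $\gamma<1$, PALM is an inertial method, and $\gamma=3/4$ corresponds to the inertial parameter $1/3$ found by Alvarez and Attouch [1] for maximal monotone operators. The contrast between two and three blocks is familiar from exact block minimization [9, 21].

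Several ideas in the construction have antecedents. Kirchheim, Kopecká and Müller [12] studied products of projections through functions whose gradients are tangent to finitely many subspaces. Stratifications are used to control subgradient sequences in [7, 14], and [14] uses Lipschitz stratifications. The almost additive map $h\mapsto h\log(1/\|h\|)$ is a version of that of Kalton and Peck [11]. Our extension lemma is of the type known for Zygmund classes [10]. To our knowledge, the function $W$ and the resulting classification are new.

**Outline of the paper.** Section 2 gives the assumptions and the geometric facts that we quote. Section 3 constructs $W$. Section 4 analyzes PALM and proves Theorem 1.1. Section 5 treats sparse matrix factorization, and the Appendix proves the extension lemma.

## 2 The Problem and Some Preliminaries

### 2.1 The Problem and Basic Assumptions

We subtract constants so that every term of (M) has minimum zero.

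**Assumption A.**

(i) Each $f_i:\mathbb R^{n_i}\to[0,+\infty]$ is proper, lower semicontinuous and semi-algebraic.

(ii) $H:\mathbb R^n\to[0,+\infty)$ is semi-algebraic and $C^2$, with a locally Lipschitz Hessian. Here $n=\sum n_i$.

(iii) $\nabla_iH$ is $L_i$-Lipschitz in $x_i$, where $L_i$ is a positive, locally Lipschitz function of the other blocks.

(iv) $\Psi$ vanishes at some point.

The zeros of $\Psi$ are called *solutions*. An algorithm is *locally convergent* at a solution $\bar z$ if every sequence that it can generate from a point close enough to $\bar z$ converges to a solution.

### 2.2 Notation

The closed unit ball is $\mathbb B$, the Fréchet subdifferential is $\widehat\partial$, and $Q[h]:=\langle Qh,h\rangle$ for a symmetric matrix $Q$. We write

$$\operatorname{prox}^f_c(x):=\operatorname{argmin}_u\big\{f(u)+\tfrac c2\|u-x\|^2\big\}.$$

For a real number $t$ and a vector $h$, set

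$$\lambda(t):=\log\frac1{|t|},\qquad \omega(t):=t\lambda(t),\qquad \Omega(h):=\lambda(\|h\|)\,h,$$

with $\omega(0)=0$ and $\Omega(0)=0$. The letter $C$ and the symbol $O$ refer to constants that depend on the data but not on the points or scales under consideration. Since $\omega$ is bounded on bounded sets,

$$\omega(t)=\lambda(s)t+O(s)\ \text{ if } t=O(s),\qquad \omega(t)=2\lambda(s)t+O(s^2)\ \text{ if } t=O(s^2). \tag{2.1}$$

### 2.3 Tools from Semi-algebraic Geometry

The first fact is due to Mostowski [16] in the complex case, and to Parusiński [20] and Nguyen and Valette [17] in the real case. We use the formulation by vector fields from [19, Proposition 1.5].

**Fact 2.1** (Lipschitz stratifications). *Let $X\subset\mathbb R^N$ be compact and semi-algebraic. Fix finitely many semi-algebraic subsets of $X$, one of which is a single point. There are closed semi-algebraic sets $\emptyset=X_{-1}\subset X_0\subset\dots\subset X_N=X$ with the following properties.*

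(i) *Each $X_j^\circ:=X_j\setminus X_{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. Each prescribed subset is a union of connected components of the $X_j^\circ$.*

(ii) *For $x\in X_j^\circ$, let $T_x$ be the tangent space of $X_j^\circ$. Call a vector field $V$ tangent if $V(x)\in T_x$ throughout its domain. If $j\ge1$ and $X_{j-1}\subset Y\subset X_j$, every $L$-Lipschitz tangent field on $Y$ extends to a $CL$-Lipschitz tangent field on $X$.*

The general statement also involves a bound for the field on the lowest skeleton. Here that bound is zero, because tangent fields vanish on $X_0\neq\emptyset$.

**Fact 2.2** (Kurdyka [13]). *A bounded semi-algebraic set is a finite union of sets $P$ in which any two points $x,y$ are joined by a piecewise $C^1$ path in $P$ of length at most $C\|x-y\|$.*

**Fact 2.3** (Uniformization with normal crossings, [4, Theorem 0.1 and Section 4]). *Let $Z$ be compact and semi-algebraic, and let $\psi_1,\dots,\psi_r$ be polynomials. There are finitely many analytic maps $\pi:(-2,2)^k\to Z$, with $k$ depending on $\pi$, such that the sets $\pi([-1,1]^k)$ cover $Z$. They can be chosen so that each $\psi_i\circ\pi$ is identically zero or is a monomial times a nowhere vanishing analytic function.*

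We also use the fact that the members of a semi-algebraic family of subsets of $\mathbb R$ have a uniformly bounded number of connected components [5].

## 3 A Convex Lyapunov Function

### 3.1 Statement of the Result

Let $\mathcal F$ be a finite family of semi-algebraic functions $\mathbb R^n\to(-\infty,+\infty]$. Given constants $a,C>0$, we call $e\in\mathbb R^n$ an *Euler vector at $z$* if $\|e\|\le C$ and

$$\big|\langle e,u\rangle-\omega(\varphi(z))\big|\le C(1+\|u\|)\,|\varphi(z)| \tag{3.1}$$

for every $\varphi\in\mathcal F$ with $|\varphi(z)|\le a$ and every $u\in\widehat\partial\varphi(z)$.

The name comes from Euler's identity. If $\varphi$ is homogeneous of degree $k$ and comparable to $\|z\|^k$, then $e=\Omega(z)$ satisfies (3.1). The next theorem supplies such vectors for arbitrary semi-algebraic functions and integrates them to a potential.

**Theorem 3.1** (Lyapunov function). *Let $\bar z\in\mathbb R^n$. Let $G$ be a field of symmetric matrices, Lipschitz near $\bar z$, with $G(\bar z)$ positive definite. There are constants $a,C>0$, a ball $U$ centered at $\bar z$, and a strongly convex $C^1$ function $W:U\to\mathbb R$ such that:*

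(i) *$W(z)=\frac12\lambda(\|z-\bar z\|)\,G(\bar z)[z-\bar z]+O(\|z-\bar z\|^2)$.*

(ii) *$G(z)^{-1}\nabla W(z)$ is an Euler vector at $z$, for every $z\in U$.*

(iii) *Whenever $z,z+h\in U$, there is an Euler vector $e$ at $z$ with*

$$W(z+h)=W(z)+\langle e,G(z)h\rangle+\tfrac12\lambda(\|h\|)\,G(z)[h]+O(\|h\|^2). \tag{3.2}$$

**Remark 3.1.** Take $G=I$, fix $c>0$, and suppose that each $\varphi\in\mathcal F$ is nonnegative, lower semicontinuous and zero at $\bar z$. Let $z$ be near $\bar z$ and $z^+\in\operatorname{prox}^\varphi_c(z)$. Then $c(z-z^+)\in\widehat\partial\varphi(z^+)$ and $\varphi(z^+)$ is small, so (ii) gives $\langle\nabla W(z^+),z-z^+\rangle\ge0$. By strong convexity,

$$W(z^+)\le W(z)-\mu\|z^+-z\|^2$$

for some $\mu>0$. This is the Fejér inequality of convex analysis, and one function $W$ serves the whole family.

In Sections 3.2–3.4, $X\subset\mathbb R^N$ is a cube of diameter at most one, centered at $0$ and stratified as in Fact 2.1 with $0\in X_0$. The field $G$ is Lipschitz and positive definite on $X$. Scales $s,t$ range over a fixed bounded subinterval of $(0,\infty)$ with left endpoint $0$.

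### 3.2 A Logarithmic Vector Field

Define

$$K(x):=\{V(x):\ V \text{ is a 1-Lipschitz tangent field on } X\},\qquad K_s(x):=K(x)+s\mathbb B.$$

The set $K(x)$ is convex and symmetric, and it is compact by the Arzelà-Ascoli theorem. It is contained in $T_x\cap\|x\|\mathbb B$. For $x\in X_j^\circ$ with $j\ge1$, put $R(x):=\operatorname{dist}(x,X_{j-1})$.

**Lemma 3.1.**

(i) *$K(y)\subset K_{\|x-y\|}(x)$ for all $x,y\in X$.*

(ii) *$T_x\cap K_{R(x)}(x)\subset CK(x)$ for $x\notin X_0$.*

(iii) *For $j\ge1$, $X_j^\circ$ is a finite union of sets $P$ such that*

$$\operatorname{dist}(y-x,T_x)\le C\|y-x\|^2/R(x)\qquad\text{for all }x,y\in P.$$

*Proof.* Item (i) is immediate.

For (ii), it suffices to treat $b\in T_x$ with $\|b\|\le R(x)$. The field equal to $0$ on $X_{j-1}$ and to $b$ at $x$ is tangent and 1-Lipschitz. Extend it by Fact 2.1.

Items (i) and (ii) imply

$$\operatorname{dist}(\tau,T_x)\le C\|\tau\|\,\|z-x\|/R(z)\qquad\text{for } z\notin X_0,\ \tau\in T_z. \tag{3.3}$$

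For (iii), take the pieces given by Fact 2.2. The estimate is trivial unless $\|y-x\|$ is a small fraction of $R(x)$. In that case $R\ge R(x)/2$ along the path from $x$ to $y$, and we integrate (3.3) along it. □

The next lemma is the source of the logarithm.

**Lemma 3.2.** *For each integer $m$ there is $C_m$ such that any points $x_1,\dots,x_m\in X$ admit vectors $e_i\in T_{x_i}$ with*

$$\|e_i-e_l-\Omega(x_i-x_l)\|\le C_m\|x_i-x_l\|\qquad\text{for all } i,l. \tag{3.4}$$

*Proof.* Let $x_i\in X^\circ_{j_i}$. There are finitely many possibilities for $(j_1,\dots,j_m)$. Apply Fact 2.3 to $Z=X_{j_1}\times\dots\times X_{j_m}$ and to the coordinates $\psi$ of all the differences $x_i-x_l$.

Write $(x_1,\dots,x_m)=\pi(t)$ with $t\in[-1,1]^k$, and move $t$ along the line with velocity $\dot t_q=\omega(t_q)$. Let $e_i$ be the initial velocity of the $i$th point. Since $X^\circ_{j_i}$ is open in $X_{j_i}$, we have $e_i\in T_{x_i}$.

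Suppose that $\psi\circ\pi=t^\alpha u(t)$ with $u$ nowhere zero. If $\psi=0$ initially, then $\psi$ remains zero along the line. Otherwise

$$\dot\psi/\psi=\sum_{\alpha_q>0}\alpha_q\lambda(t_q)+O(1)=\lambda(\psi)+O(1).$$

In both cases $\dot\psi=\omega(\psi)+O(|\psi|)$. Now apply (2.1) to each coordinate with $s=\|x_i-x_l\|$. □

**Lemma 3.3** (Logarithmic field). *There is a bounded map $E:X\to\mathbb R^N$ with $E(x)\in T_x$ and*

$$E(y)-E(x)-\Omega(y-x)\in CK_{\|y-x\|}(x)\qquad\text{for all }x,y\in X. \tag{3.5}$$

*Proof.* Attach to each $x$ a chain $x_0=x,x_1,\dots,x_N$ as follows. If $x_i\in X_j^\circ$ with $j\ge1$, let $x_{i+1}$ be a nearest point of $X_{j-1}$. If $x_i\in X_0$, let $x_{i+1}=x_i$. Then $x_N\in X_0$.

Call a family of vectors $e_i\in T_{x_i}$ *admissible* if it satisfies (3.4) with the constant $C_{2N+2}$. Choose an admissible family for each $x$ and set $E(x):=e_0$.

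Let $\delta_i$ be the differences between two admissible families at $x$. Then $\delta_N=0$ and $\|\delta_i-\delta_{i+1}\|\le C\|x_i-x_{i+1}\|$. Suppose that $\delta_{i+1}\in CK(x_{i+1})$ and $x_i\notin X_0$. By Lemma 3.1(i), $\delta_i\in T_{x_i}\cap C'K_{R(x_i)}(x_i)$, and by Lemma 3.1(ii), $\delta_i\in C''K(x_i)$. If $x_i\in X_0$, then $\delta_i=0$. Backward induction gives $\delta_0\in CK(x)$.

Given $x$ and $y$, apply Lemma 3.2 to their two chains together. It yields vectors $e_x\in E(x)+CK(x)$ and $e_y\in E(y)+CK(y)$ with $e_y-e_x-\Omega(y-x)=O(\|y-x\|)$. Lemma 3.1(i) then gives (3.5). Taking $x=0$ shows that $E$ is bounded. □

### 3.3 Model Hessians

By John's ellipsoid theorem, there is a symmetric positive semidefinite matrix $S(x)$ with

$$S(x)\mathbb B\subset G(x)^{1/2}K(x)\subset\sqrt N\,S(x)\mathbb B.$$

Using the matrix logarithm, define

$$A(x,s):=-G(x)^{1/2}\log\big(S(x)+sI\big)\,G(x)^{1/2}.$$

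This will be the Hessian of $W$ near $x$ at scale $s$, up to a bounded error.

**Lemma 3.4.**

(i) *$\|A(x,s)\|\le C(1+|\lambda(s)|)$ and $A(x,s)\succeq(\lambda(\|x\|+s)-C)\,G(x)$.*

(ii) *$\|A(x,s)-A(x,t)\|\le C|\log(s/t)|$. If $\|x-y\|=O(s)$, then $A(x,s)-A(y,s)=O(1)$.*

(iii) *If $\|h\|\le s$, then $G(x)^{-1}A(x,s)h-\lambda(s)h\in CK(x)$.*

(iv) *If $x\notin X_0$, $s\le t\le R(x)$ and $h\in T_x$, then $\|(A(x,s)-A(x,t))h\|\le C\|h\|$.*

*Proof.* Item (i) follows from $0\preceq S(x)\preceq C\|x\|I$.

The first part of (ii) follows by diagonalizing $S(x)$. For the second, Lemma 3.1(i) and the Lipschitz continuity of $G^{1/2}$ give

$$(S(x)+sI)\mathbb B\subset C\,(S(y)+sI)\mathbb B.$$

Hence $(S(x)+sI)^2\preceq C^2(S(y)+sI)^2$, and the same holds with $x$ and $y$ exchanged. The logarithm is operator monotone, so $\log(S(x)+sI)-\log(S(y)+sI)=O(1)$. Changing the outer factors $G^{1/2}$ costs $O(s(1+|\lambda(s)|))=O(1)$.

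The vector in (iii) equals $-G^{-1/2}\log(I+S/s)\,G^{1/2}h$. Since $0\le\log(1+t)\le t$ for $t\ge0$, it lies in $CG^{-1/2}S\mathbb B\subset CK(x)$.

For (iv), Lemma 3.1(ii) shows that $S(x)$ has range $G(x)^{1/2}T_x$ and that its nonzero eigenvalues are at least $R(x)/C$. On this range, $\log(S+tI)-\log(S+sI)$ is bounded. □

### 3.4 Integrating the Field

A *jet* on $Y\subset X$ is a pair of maps $w:Y\to\mathbb R$ and $\sigma:Y\to\mathbb R^N$. It is *coherent* if, for distinct $x,y\in Y$, with $h=y-x$ and $s=\|h\|$,

$$\begin{aligned}w(y)&=w(x)+\langle\sigma(x),h\rangle+\tfrac12A(x,s)[h]+O(s^2),\\ \sigma(y)&=\sigma(x)+A(x,s)h+O(s).\end{aligned} \tag{3.6}$$

It is *adapted* if $G(x)^{-1}\sigma(x)\in E(x)+CK(x)$ for all $x\in Y$. In that case $\sigma$ is bounded.

The following Whitney-type lemma is proved in the Appendix.

**Lemma 3.5** (Extension). *Let $Y\subset X$ be closed and nonempty, and let $\rho:=\operatorname{dist}(\cdot,Y)$. A coherent jet on $Y$ has an extension $(\tilde w,\tilde\sigma)$ to $X$ that satisfies (3.6) for all distinct $x,y\in X$, with $A(x,s)$ replaced by $A(x,\max\{s,\rho(x)\})$. The errors remain $O(s^2)$ and $O(s)$.*

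**Proposition 3.1.** *There is a coherent adapted jet on $X$ with $w(0)=0$.*

*Proof.* The zero jet is coherent and adapted on the finite set $X_0$. We add the pieces of Lemma 3.1(iii) one at a time, in order of increasing $j$. There are finitely many pieces, so the constants may grow at each stage.

Suppose that the jet has been constructed on a closed set $Y$ with $X_{j-1}\subset Y\subset X_j$. Let $P\subset X_j^\circ$ be the next piece, and let $(\tilde w,\tilde\sigma)$ be given by Lemma 3.5. Note that $\rho\le R$ on $P$.

*Step 1: the jet on $P$.* Let $x\in P\setminus Y$, write $\rho=\rho(x)$, and let $b$ be a nearest point of $Y$. By Lemma 3.5,

$$G(x)^{-1}\tilde\sigma(x)=G(b)^{-1}\sigma(b)+G(x)^{-1}A(x,\rho)(x-b)+O(\rho).$$

The first term on the right lies in $E(b)+CK(b)$. The second lies in $\Omega(x-b)+CK(x)$, by Lemma 3.4(iii). So (3.5) and Lemma 3.1(i) yield

$$G(x)^{-1}\tilde\sigma(x)\in E(x)+CK(x)+C\rho\,\mathbb B. \tag{3.7}$$

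Let $v(x)$ be the $G(x)$-orthogonal projection of this vector onto $T_x$. Define

$$w(x):=\tilde w(x),\qquad\sigma(x):=G(x)v(x),\qquad\nu(x):=\tilde\sigma(x)-\sigma(x),$$

and put $\nu=0$ on $Y$. By (3.7),

$$\nu(x)\perp T_x,\qquad\|\nu(x)\|\le C\rho(x). \tag{3.8}$$

Also $v(x)-E(x)\in T_x\cap CK_\rho(x)$. By Lemma 3.1(ii), the new jet is adapted.

*Step 2: distant pairs.* Let $x,y\in Y\cup P$ be distinct, with $h=y-x$ and $s=\|h\|$. If $s\ge\rho(x)/2$, then $\nu(x)$ and $\nu(y)$ are $O(s)$. So (3.6) follows from Lemmas 3.5 and 3.4(ii).

*Step 3: close pairs.* Suppose that $s<\rho/2$, where $\rho=\rho(x)$. Then $x,y\in P\setminus Y$, and $\operatorname{dist}(h,T_x)\le Cs^2/R(x)$. Split $h$ into its tangent and normal parts. Lemma 3.4(iv) and (ii) give

$$(A(x,\rho)-A(x,s))h=O(s)+O\Big(\frac{s^2}{R(x)}\log\frac\rho s\Big)=O(s).$$

Thus $(\tilde w,\tilde\sigma)$ satisfies (3.6) for this pair. By (3.8), $\langle\nu(x),h\rangle=O(\rho s^2/R(x))=O(s^2)$. This proves the first line of (3.6) for $(w,\sigma)$.

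For the second line, we must show that $m:=\nu(y)-\nu(x)$ is $O(s)$. For $\tau\in T_x$, (3.3) gives $\operatorname{dist}(\tau,T_y)\le Cs\|\tau\|/R(x)$. Together with (3.8), this implies

$$|\langle m,\tau\rangle|=|\langle\nu(y),\tau\rangle|\le Cs\|\tau\|. \tag{3.9}$$

On the other hand,

$$G(x)^{-1}m=G(x)^{-1}A(x,s)h-\big(v(y)-v(x)\big)+O(s).$$

Both $G(x)^{-1}A(x,s)h$ and $v(y)-v(x)$ lie in $\Omega(h)+CK_s(x)$. For the former this is Lemma 3.4(iii), and for the latter it follows from adaptedness and (3.5). Hence $G(x)^{-1}m=\tau+O(s)$ for some $\tau\in T_x$, with $\|\tau\|\le C(\|m\|+s)$. Taking the inner product with $m$ and using (3.9), we get $\|m\|^2\le Cs(\|m\|+s)$. So $m=O(s)$.

*Step 4: closure.* By (3.6) and Lemma 3.4(i), the jet is uniformly continuous. It therefore extends to $Y\cup\overline P\subset X_j$, and it remains coherent by Lemma 3.4(ii). If $y\in Y\cup P$ tends to $x$, then

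$$G(y)^{-1}\sigma(y)\in E(x)+\Omega(y-x)+CK_{\|y-x\|}(x).$$

Since $K(x)$ is closed, the extended jet is adapted. This completes the induction. □

### 3.5 Proof of Theorem 3.1

Take $\bar z=0$, $N=n+1$ and $X=[-a,a]^N$ with $a$ small. Equip $X$ with the metric $\operatorname{diag}(G(z),1)$. Stratify it compatibly with $\{0\}$, with $\mathbb R^n\times\{0\}$ and with the graphs of the members of $\mathcal F$. We identify $z$ with $(z,0)$, so that $T_z\subset\mathbb R^n$.

We first show that every $e\in E(z)+CK(z)$ is an Euler vector. Let $\hat z=(z,\varphi(z))\in X$ and $u\in\widehat\partial\varphi(z)$. The stratum through $\hat z$ lies in the graph of $\varphi$. Applying the subgradient inequality along curves in this stratum, in both directions, shows that $(u,-1)\perp T_{\hat z}$. By (3.5) and Lemma 3.1(i),

$$\big(e,\omega(\varphi(z))\big)\in T_{\hat z}+C|\varphi(z)|\,\mathbb B.$$

Taking the inner product with $(u,-1)$ gives (3.1).

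Let $W(z):=w(z,0)$, where $(w,\sigma)$ is the jet of Proposition 3.1. By (3.6), $W$ is $C^1$ with gradient $\sigma$, which proves (ii). By (3.6) and Lemma 3.4(i),

$$W(z+h)-W(z)-\langle\nabla W(z),h\rangle\ge\|h\|^2$$

on a small ball around $0$, so $W$ is strongly convex there. Formula (3.2) is the first line of (3.6), with

$$e=G(z)^{-1}\sigma(z)+\tfrac12\big(G(z)^{-1}A(z,\|h\|)h-\lambda(\|h\|)h\big).$$

This vector lies in $E(z)+CK(z)$ by Lemma 3.4(iii). At $z=0$ it lies in $T_0=\{0\}$, which gives (i). □

## 4 PALM without Sufficient Decrease

### 4.1 The Algorithm and the Convergence Theorem

For two blocks we write $z=(x,y)$, $f=f_1$ and $g=f_2$.

> **PALM.** Fix $\gamma_1,\gamma_2>0$ and $z^0$. For $k=0,1,\dots$, choose
>
> $$x^{k+1}\in\operatorname{prox}^f_{c_k}\Big(x^k-\tfrac1{c_k}\nabla_xH(x^k,y^k)\Big),\qquad c_k=\gamma_1L_1(y^k),$$
>
> $$y^{k+1}\in\operatorname{prox}^g_{d_k}\Big(y^k-\tfrac1{d_k}\nabla_yH(x^{k+1},y^k)\Big),\qquad d_k=\gamma_2L_2(x^{k+1}).$$

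For general $p$, the blocks are updated cyclically in the same way. Any element of each proximal set may be chosen. In Theorem 1.1 all the $\gamma_i$ equal $\gamma$.

**Theorem 4.1.** *Let Assumption A hold. Suppose either that $p=1$ and $\gamma_1>1/2$, or that $p=2$ and $\gamma_1,\gamma_2\ge3/4$. For every solution $\bar z$ there are $r_0,C>0$ such that each PALM sequence with $\|z^0-\bar z\|\le r_0$ converges to a solution and satisfies*

$$\sup_k\|z^k-\bar z\|\le C\|z^0-\bar z\|,\qquad\sum_{k\ge1}\Psi(z^k)\le C\|z^0-\bar z\|^2. \tag{4.1}$$

*In particular, a PALM sequence that has a solution as a cluster point converges to it.*

### 4.2 An Informal Description of the Proof

Three steps replace those of the KL recipe.

(i) **Choose a metric.** We take the quadratic form that would be a Lyapunov function if the $f_i$ were indicators of cones and $H$ were quadratic.

(ii) **Repeat the conic computation.** We test the optimality conditions against an Euler vector. When $\Psi=s^2$, the errors are $O(s^2)$ and the main terms carry a factor $\log(1/s)$.

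(iii) **Use stability at every solution.** A sequence that accumulates at a stable point converges to it.

We take $\bar z=0$ until the end of Section 4.5, and we write $F:=\sum_if_i$.

### 4.3 Basic Estimates

Since $H\ge0$ has a locally Lipschitz gradient and $H(0)=0$, we have

$$\|\nabla H\|^2\le CH\qquad\text{near }0. \tag{4.2}$$

**Lemma 4.1.** *Let $p$ and $\gamma_i>0$ be arbitrary, and let $z^+$ be a PALM successor of a point $z$ near $0$.*

(i) *$\|z^+\|\le C\|z\|$ and $\Psi(z^+)\le C\|z\|^2$.*

(ii) *If $s^2:=\Psi(z)$ is small, then $\|z^+-z\|\le Cs$. Moreover, $\Psi\le Cs^2$ at $z^+$ and at the intermediate points of the cycle.*

*Proof.* Let $x$ be the first block, $c$ its parameter, and $q=x-\nabla_xH(z)/c$. Comparing $x^+$ with $0$ in the proximal problem gives

$$f_1(x^+)+\tfrac c2\|x^+-q\|^2\le\tfrac c2\|q\|^2,\qquad q=O(\|z\|).$$

Comparing it with $x$ and using (4.2) gives

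$$f_1(x^+)+\tfrac c2\|x^+-x\|^2\le s^2+Cs\|x^+-x\|.$$

These inequalities bound $x^+$, $x^+-x$ and $f_1(x^+)$ as required. Taylor's formula and (4.2) bound the new value of $H$. Repeat the argument for each block. □

In particular, the sequence is stationary once it reaches a solution.

Let $\mathcal F$ consist of the $f_i$, regarded as functions of $z$, together with $H$ and the first partial derivatives of $H$. For $p=1$ take $G:=\gamma_1L_1I$. For $p=2$ take

$$G(x,y):=\begin{pmatrix}\gamma_1L_1(y)I-\nabla^2_{xx}H&0\\0&\gamma_2L_2(x)I\end{pmatrix}+\tfrac12\nabla^2H. \tag{4.3}$$

This field is Lipschitz near $0$. To see that $G(0)$ is positive definite, let $Q=\nabla^2H(0)\succeq0$. Put $\alpha^2=Q_{xx}[\xi]\le L_1\|\xi\|^2$ and $\beta^2=Q_{yy}[\eta]\le L_2\|\eta\|^2$, with $\alpha,\beta\ge0$. Then

$$G(0)[(\xi,\eta)]\ge\tfrac34L_1\|\xi\|^2+\tfrac34L_2\|\eta\|^2-\alpha^2+\tfrac12(\alpha-\beta)^2\ge\tfrac14(\alpha-2\beta)^2+\tfrac14\beta^2.$$

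If the left side vanishes, then $\alpha=\beta=0$, and the middle expression forces $\xi=\eta=0$.

Let $W$ be given by Theorem 3.1, and define

$$\mathcal L(z):=W(z)+\omega(F(z)).$$

### 4.4 Dissipation

Consider one iteration $z=(x,y)\to z'=(x^+,y)\to z^+=(x^+,y^+)$, with parameters $c$ and $d$. Write $\Delta=(\xi,\eta)=z^+-z$. Let $m_1$ and $m_2$ be the midpoints of $[z,z']$ and $[z',z^+]$, and set

$$D:=2F(z)+H(m_1)+H(m_2)+\tfrac12\big(cI-\tfrac34\nabla^2_{xx}H(z)\big)[\xi]+\tfrac12\big(dI-\tfrac34\nabla^2_{yy}H(z')\big)[\eta].$$

When $\gamma_1,\gamma_2\ge3/4$, all five terms are nonnegative.

**Lemma 4.2** (Dissipation identity). *Under the assumptions of Theorem 4.1, let $\|z\|$ and $s^2=\Psi(z)>0$ be small. If $p=2$, then*

$$\mathcal L(z^+)-\mathcal L(z)=-\lambda(s)D+O(s^2). \tag{4.4}$$

*If $p=1$ and $\gamma=\min\{\gamma_1,1\}$, then*

$$\mathcal L(z^+)-\mathcal L(z)\le-(2\gamma-1)\lambda(s)s^2+O(s^2). \tag{4.5}$$

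*Proof.* Write $\lambda=\lambda(s)$, $Q=\nabla^2H(z^+)$ and $G=G(z^+)$. Let $H,H',H^+$ denote the values of $H$ at $z,z',z^+$, and use the superscript $+$ similarly for other functions. By Lemma 4.1, $\Delta=O(s)$. Also $\lambda s^3=O(s^2)$.

Apply (3.2) at $z^+$ with $h=-\Delta$. There is an Euler vector $e$ at $z^+$ with

$$W(z^+)-W(z)=\langle e,G\Delta\rangle-\tfrac12\lambda G[\Delta]+O(s^2). \tag{4.6}$$

Suppose that $p=2$. The optimality conditions are

$$c\xi+\nabla_xH(z)+u=0,\qquad d\eta+\nabla_yH(z')+v=0,$$

where $u\in\widehat\partial f(x^+)$ and $v\in\widehat\partial g(y^+)$ are $O(s)$. We expand the gradients at $z^+$ and use $c=\gamma_1L_1(y^+)+O(s)$ to obtain

$$G\Delta=-(u,v)-\nabla H^++Q(0,\eta)+\tfrac12Q\Delta+O(s^2). \tag{4.7}$$

Apply (3.1) to $f$, $g$, $H$ and the partial derivatives of $H$. By (2.1) and (4.2),

$$\langle e,(u,v)+\nabla H^+\rangle=2\lambda\Psi^++O(s^2),\qquad Qe=\lambda\nabla H^++O(s). \tag{4.8}$$

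Since $e$ is bounded, it follows that

$$\langle e,G\Delta\rangle=\lambda\big(-2\Psi^++\langle\nabla_yH^+,\eta\rangle+\tfrac12\langle\nabla H^+,\Delta\rangle\big)+O(s^2).$$

Up to $O(s^3)$, Taylor's formula gives

$$\langle\nabla_yH^+,\eta\rangle=H^+-H'+\tfrac12Q_{yy}[\eta],\qquad\langle\nabla H^+,\Delta\rangle=H^+-H+\tfrac12Q[\Delta].$$

Substituting in (4.6) and using (4.3), we find that $W(z^+)-W(z)$ equals

$$-\lambda\Big(2F^++\tfrac12(H+H')+\tfrac12(H'+H^+)+\tfrac12(cI-Q_{xx})[\xi]+\tfrac12(dI-Q_{yy})[\eta]\Big)+O(s^2).$$

Again up to $O(s^3)$,

$$\tfrac12(H+H')=H(m_1)+\tfrac18Q_{xx}[\xi],\qquad\tfrac12(H'+H^+)=H(m_2)+\tfrac18Q_{yy}[\eta]. \tag{4.9}$$

Finally, (2.1) gives $\omega(F^+)-\omega(F(z))=2\lambda(F^+-F(z))+O(s^2)$. Combining these relations proves (4.4).

If $p=1$, then (4.7) is replaced by $G\Delta=-u-\nabla H^++Q\Delta+O(s^2)$. The same computation gives

$$\mathcal L(z^+)-\mathcal L(z)=-\lambda\big(2F(z)+H+H^++\tfrac12(cI-Q)[\Delta]\big)+O(s^2).$$

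Here $(cI-Q)[\Delta]\ge-(1-\gamma)Q[\Delta]$. As in (4.9), $Q[\Delta]\le4(H+H^+)+O(s^3)$. This proves (4.5). □

At $\gamma_1=\gamma_2=3/4$, the quantity $D$ can vanish even though $\Psi$ does not. The next lemma shows that this cannot persist. It would force the iterates to cross many consecutive holes in a sublevel set of $f$.

**Lemma 4.3.** *Let $p=2$ and $\gamma_1,\gamma_2\ge3/4$. There are an integer $J$ and $\delta>0$ such that, whenever $\|z^0\|$ and $\Psi(z^0)$ are small enough,*

$$D_0+\dots+D_{J-1}\ge\delta\,\Psi(z^0),$$

*where $D_k$ is the value of $D$ at iteration $k$.*

*Proof.* The sets

$$I(x,\zeta,r,t):=\{\tau\in\mathbb R:\ f(x')\le t\ \text{ for some } x'\in x+\tau\zeta+r\mathbb B\}$$

form a semi-algebraic family. Choose $J\ge2$ larger than the number of connected components of any of them.

Suppose that the assertion fails for this $J$. Then there is a sequence of runs of length $J$ along which $z^0\to0$, $s^2:=\Psi(z^0)\to0$ and $\sum_{k<J}D_k=o(s^2)$. By Lemma 4.1, after passing to a subsequence, the rescaled steps $(\xi_k,\eta_k)/s$ converge to limits $(\bar\xi_k,\bar\eta_k)$. Put $Q=\nabla^2H(0)$ and $c=\gamma_1L_1(0)$.

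Each term of $D_k$ is $o(s^2)$. Since $cI-\frac34Q_{xx}\succeq0$, this gives

$$Q_{xx}\bar\xi_k=\tfrac43c\,\bar\xi_k. \tag{4.10}$$

It also gives $F(z^k)=o(s^2)$ for $k<J$. By (4.2), $\nabla H=o(s)$ at all the midpoints.

Consecutive midpoints differ by $\frac12(\xi_k,\eta_k)$ or by $\frac12(\xi_{k+1},\eta_k)$. Hence

$$Q(\bar\xi_k,\bar\eta_k)=Q(\bar\xi_{k+1},\bar\eta_k)=0\qquad(k<J-1).$$

Subtracting and using (4.10), we see that all the $\bar\xi_k$ equal a single vector $\bar\xi$. Now $H(z^0)=s^2+o(s^2)$, and expanding $H$ at the first midpoint gives $Q_{xx}[\bar\xi]=8$. In particular, $\bar\xi\ne0$.

Set $\zeta=s\bar\xi$. Then $x^k=x^0+k\zeta+o(s)$. Expanding $\nabla_xH$ at the midpoints and using (4.10), we get $\nabla_xH(z^k)=-\frac23c\zeta+o(s)$. Thus $x^{k+1}$ is a proximal point of

$$q^k:=x^k-\tfrac1{c_k}\nabla_xH(z^k)=x^0+(k+\tfrac23)\zeta+o(s),$$

and $\|x^{k+1}-q^k\|=\|\zeta\|/3+o(s)$. By the minimality of $x^{k+1}$, every $x'$ within distance $\|\zeta\|/6$ of $x^0+(k+\frac23)\zeta$ satisfies

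$$f(x')\ge\tfrac{c_k}2\big(\|x^{k+1}-q^k\|^2-\|x'-q^k\|^2\big)\ge\tfrac c{24}\|\zeta\|^2-o(s^2).$$

Far enough along the sequence of runs, the set $I(x^0,\zeta,\|\zeta\|/6,c\|\zeta\|^2/48)$ therefore contains $0,1,\dots,J-1$ and none of the numbers $k+\frac23$ between them. It has at least $J$ components, a contradiction. □

### 4.5 Proof of Theorem 4.1

Take $J=1$ if $p=1$, and take $J$ from Lemma 4.3 if $p=2$. Suppose that $\|z^k\|$ and $\Psi(z^k)$ are small. Over the next $J$ iterations, $\Psi$ stays below $C\Psi(z^k)$ by Lemma 4.1. Summing Lemma 4.2, and using Lemma 4.3 when $p=2$, we obtain $\delta'>0$ such that

$$\mathcal L(z^{k+J})\le\mathcal L(z^k)-2\delta'\omega(\Psi(z^k))+C\Psi(z^k)\le\mathcal L(z^k)-\delta'\omega(\Psi(z^k)). \tag{4.11}$$

The last inequality holds because $\omega(t)/t\to\infty$ as $t\downarrow0$.

Let $r=\|z^0\|>0$ be small. By Theorem 3.1(i), $W(z)$ is comparable to $\omega(\|z\|^2)$ near $0$. Lemma 4.1(i) therefore gives $\mathcal L(z^1)\le C\omega(r^2)$.

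Put $k_j=1+jJ$. Suppose that $z^{k_j}$ lies in the region where (4.11) applies and that $\mathcal L(z^{k_j})\le\mathcal L(z^1)$. Then $\omega(\|z^{k_j}\|^2)\le C\omega(r^2)$, so $\|z^{k_j}\|\le C_1r$. By Lemma 4.1(i), the next $J$ iterates satisfy $\|z\|\le C_2r$ and $\Psi\le C_2r^2$. The constants $C_1,C_2$ do not depend on $j$. For small $r$, the point $z^{k_{j+1}}$ thus lies in the same region, and $\mathcal L(z^{k_{j+1}})\le\mathcal L(z^1)$ by (4.11). Induction proves the first bound in (4.1).

Since $\mathcal L\ge0$ along the sequence, summing (4.11) gives

$$\sum_j\omega(\Psi(z^{k_j}))\le C\omega(r^2).$$

As $\Psi(z^{k_j})=O(r^2)$, we have $\omega(\Psi(z^{k_j}))\ge\frac12\lambda(r^2)\Psi(z^{k_j})$ for small $r$. Hence $\sum_j\Psi(z^{k_j})\le Cr^2$. Lemma 4.1(ii) controls the remaining iterates, and the second bound follows.

The sequence is bounded and $\Psi(z^k)\to0$. By lower semicontinuity, it has a cluster point $z^*$ that is a solution. We apply the first bound in (4.1) at $z^*$, restarting the sequence at iterates arbitrarily close to $z^*$. This shows that $z^k\to z^*$, and it also proves the last assertion of the theorem. □

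### 4.6 Sharpness and the Case of $p$ Blocks

We now complete the proof of Theorem 1.1. Any upper bound on a Lipschitz modulus is again a modulus. A counterexample for one value of $\gamma$ therefore gives counterexamples for all smaller values. In the following examples, $L_i=1$ and $\bar z=0$.

**Example 4.1** ($p=1$, $\gamma=1/2$). For $f=0$ and $H(x)=x^2/2$, the iteration is $x^{k+1}=-x^k$.

**Example 4.2** ($p=2$, $1/2\le\gamma<3/4$). Identify $\mathbb R^2$ with $\mathbb C$, and let $\theta=\pi/q$ for a large integer $q$. Let $\mathcal A$ be the union of the closed rays whose angles are even multiples of $\theta$. Let $\mathcal B$ be the union of those whose angles are odd multiples. Take $f$ and $g$ to be their indicator functions, and let $H=\frac12|x-y|^2$.

Put $\beta=1/\gamma-1\in(1/3,1]$, $w_{2k}=x^k$ and $w_{2k+1}=y^k$. PALM obtains $w_{k+1}$ by projecting

$$w_k+\beta(w_k-w_{k-1}) \tag{4.12}$$

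onto $\mathcal A$ and $\mathcal B$ alternately. The polynomial

$$\chi(\mu):=\mu^2-(1+\beta)\mu\cos\theta+\beta\cos2\theta$$

satisfies $\chi(1)=\frac12(1-3\beta)\theta^2+O(\theta^4)<0$. It therefore has a root $\mu>1$.

We claim that $w_k=r\mu^ke^{ik\theta}$ is a PALM sequence for every $r>0$. For this sequence, the point (4.12) is $w_k(1+\beta-\beta e^{-i\theta}/\mu)$. The last factor has real part at least $1$ and imaginary part in $(0,\sin\theta]$, so its argument lies in $(0,\theta)$. The projection is thus unique and lies on the ray of angle $(k+1)\theta$. Its modulus is

$$|w_k|\big((1+\beta)\cos\theta-\beta\mu^{-1}\cos2\theta\big)=\mu|w_k|.$$

This proves the claim. PALM escapes to infinity from points arbitrarily close to the solution.

**Example 4.3** ($p=3$, $\gamma=1$). Let each $f_i$ be the indicator of $\mathcal C=\mathbb R\cup i\mathbb R$, the set of 1-sparse vectors in the plane. Let $H=\frac12|x_1+x_2+x_3|^2$. Each block is replaced by a projection onto $\mathcal C$ of minus the sum of the other two.

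For $w_k=r\,i^k$ we have $-w_{k+1}-w_{k+2}=w_k+w_{k+3}$. The projections of this point onto $\mathcal C$ are $w_k$ and $w_{k+3}$. Hence $z^k=(w_{3k},w_{3k+1},w_{3k+2})$ is a PALM sequence. It has period four, and $\Psi(z^k)=r^2/2$ for all $k$. This example uses ties in the projections, which the algorithm allows. Adding idle blocks gives an example for every $p>3$.

*Proof of Theorem 1.1.* The examples prove necessity, and Theorem 4.1 proves sufficiency for $p\le2$.

For $p\ge3$ and $\gamma>1$ we recall the known local argument of [2]. Near $\bar z$, the sufficient decrease and subgradient bounds of [6, Lemmas 3.3 and 3.4, Section 3.6] hold. Let $\phi$ desingularize $\Psi$ at $\bar z$, and let $r=\|z^0-\bar z\|$. By Lemma 4.1(i), the first iterates are within $O(r)$ of $\bar z$, and $\Psi(z^1)=O(r^2)$.

Summing [6, (3.38)] bounds the length of the sequence, up to its exit from the KL neighborhood, by $Cr+C\phi(Cr^2)$. For small $r$ the sequence therefore never exits and has finite length. Its subgradients tend to zero, so the KL inequality forces $\Psi(z^k)\to0$. The limit is a solution by lower semicontinuity. □

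**Remark 4.1.** Consistency cannot be omitted when $\gamma\le1$. Let $f$ be the indicator of $\{-1,1\}$, let $H(x)=x^2/2$, and let $L=1$. Then $x^k=(-1)^k$ is a PALM sequence that starts at a global minimizer and does not converge.

**Remark 4.2.** With indicator functions and $H=\frac12\|x-y\|^2$, PALM is the inertial projection method (4.12). Theorem 4.1 and Example 4.2 thus show that, for $\beta\ge0$, this method is locally convergent at every common point of every pair of closed semi-algebraic sets if and only if $\beta\le1/3$.

## 5 An Application to Sparse Matrix Factorization

Given a matrix $M$ and sparsity levels $\alpha,\beta$, consider

$$\min\big\{\tfrac12\|M-XY\|_F^2:\ X\ge0,\ \|X\|_0\le\alpha,\ \ Y\ge0,\ \|Y\|_0\le\beta\big\}.$$

Let $P_+$ denote the positive part, and let $T_\alpha$ keep $\alpha$ entries of largest modulus. By [6, Proposition 4.1], PALM takes the form

$$X^{k+1}\in T_\alpha P_+\Big(X^k-\tfrac1{c_k}(X^kY^k-M)(Y^k)^T\Big),$$

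$$Y^{k+1}\in T_\beta P_+\Big(Y^k-\tfrac1{d_k}(X^{k+1})^T(X^{k+1}Y^k-M)\Big).$$

We use the spectral norm and a safeguard $\varepsilon>0$:

$$c_k=\gamma\max\{\varepsilon,\|Y^k\|_2^2\},\qquad d_k=\gamma\max\{\varepsilon,\|X^{k+1}\|_2^2\}.$$

These moduli are locally Lipschitz, the coupling is polynomial, and the constraint sets are closed and semi-algebraic. So Assumption A holds whenever an exact feasible factorization exists, and Theorem 4.1 gives the following.

**Theorem 5.1.** *Let $M=\bar X\bar Y$ with $(\bar X,\bar Y)$ feasible, and let $\gamma\ge3/4$. Every sequence generated from a point close enough to $(\bar X,\bar Y)$ converges to an exact feasible factorization of $M$, and*

$$\sum_{k\ge1}\|M-X^kY^k\|_F^2\le C\big(\|X^0-\bar X\|_F^2+\|Y^0-\bar Y\|_F^2\big).$$

The factors may be rank deficient, the factorization need not be unique, and the sparsity constraints need not be saturated at $(\bar X,\bar Y)$.

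## 6 Appendix: Proof of Lemma 3.5

For $a\in Y$ and $t>0$, define the quadratic polynomial

$$P_{a,t}(z):=w(a)+\langle\sigma(a),z-a\rangle+\tfrac12A(a,t)[z-a].$$

Say that two functions *agree at scale $t$* on a set if their derivatives of order $k=0,1,2$ differ there by $O(t^{2-k})$.

Suppose that $a,b\in Y$, that $\|a-b\|=O(t)$, and that $t'$ is comparable to $t$. Then $P_{a,t}$ and $P_{b,t'}$ agree at scale $t$ within distance $O(t)$ of $a$. Indeed, their Hessians differ by $O(1)$, by Lemma 3.4(ii). Their values and gradients at $b$ differ by $O(t^2)$ and $O(t)$, by (3.6). Here we have replaced $A(a,s)$ by $A(a,t)$, where $s=\|a-b\|$, which is allowed because $s|\log(t/s)|=O(t)$.

Take a Whitney decomposition of $\mathbb R^N\setminus Y$ into cubes $Q$, with its smooth partition of unity $(\theta_Q)$ [22, Chapter VI]. Let $t_Q$ be the diameter of $Q$, and let $a_Q$ be a point of $Y$ nearest to $Q$. The supports have bounded overlap. On the support of $\theta_Q$, the distance $\rho$ is comparable to $t_Q$, and the derivatives of $\theta_Q$ of order $k$ are $O(t_Q^{-k})$. Off $Y$, set

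$$\tilde w:=\sum_Q\theta_QP_{a_Q,t_Q},\qquad\tilde\sigma:=\nabla\tilde w.$$

Let $x\in X\setminus Y$, and let $a$ be a nearest point of $Y$. Since $\sum\theta_Q=1$, the preceding comparison shows that

$$\tilde w\ \text{ and }\ P_{a,\rho(x)}\ \text{ agree at scale }\rho(x)\text{ on }\ x+\tfrac12\rho(x)\mathbb B. \tag{6.1}$$

If $s=\|y-x\|\le\rho(x)/2$, then $\nabla^2\tilde w=A(x,\rho(x))+O(1)$ on $[x,y]$, and Taylor's formula proves the lemma for this pair.

Now let $s>\rho(x)/2$, allowing $x\in Y$, and put $t=\max\{s,\rho(x)\}\le2s$. Let $a$ and $b$ be nearest points of $Y$ to $x$ and $y$. Note that $\rho(y)\le2t$. We claim that $(\tilde w,\tilde\sigma)(y)$ differs from the value and gradient of $P_{b,t}$ at $y$ by $O(t^2)$ and $O(t)$. This is trivial if $y\in Y$. Otherwise it follows from (6.1), Lemma 3.4(ii) and the bound $\rho(y)|\log(t/\rho(y))|=O(t)$.

Since $\|a-b\|=O(t)$, we may replace $P_{b,t}$ by $P_{a,t}$ in this claim. The same estimates hold at $x$. Expanding $P_{a,t}$ around $x$ and using $A(a,t)=A(x,t)+O(1)$ completes the proof. □

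## References

[1] Alvarez, F. and Attouch, H., An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Analysis* **9** (2001), 3–11.

[2] Attouch, H., Bolte, J. and Svaiter, B. F., Convergence of descent methods for semi-algebraic and tame problems, *Mathematical Programming* **137** (2013), 91–129.

[3] Bauschke, H. H. and Combettes, P. L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[4] Bierstone, E. and Milman, P. D., Semianalytic and subanalytic sets, *Publications Mathématiques de l'IHÉS* **67** (1988), 5–42.

[5] Bochnak, J., Coste, M. and Roy, M.-F., Real Algebraic Geometry, Springer, 1998.

[6] Bolte, J., Sabach, S. and Teboulle, M., Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Mathematical Programming* **146** (2014), 459–494. Numbered references are to the preprint version.

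[7] Chzhen, E. and Schechtman, S., On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060 (2026).

[8] Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S., Transversality and alternating projections for nonconvex sets, *Foundations of Computational Mathematics* **15** (2015), 1637–1651.

[9] Grippo, L. and Sciandrone, M., On the convergence of the block nonlinear Gauss-Seidel method under convex constraints, *Operations Research Letters* **26** (2000), 127–136.

[10] Jonsson, A. and Wallin, H., The trace to closed sets of functions in $\mathbb R^n$ with second difference of order $O(h)$, *Journal of Approximation Theory* **26** (1979), 159–184.

[11] Kalton, N. J. and Peck, N. T., Twisted sums of sequence spaces and the three space problem, *Transactions of the American Mathematical Society* **255** (1979), 1–30.

[12] Kirchheim, B., Kopecká, E. and Müller, S., Do projections stay close together?, *Journal of Mathematical Analysis and Applications* **350** (2009), 859–871.

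[13] Kurdyka, K., On a subanalytic stratification satisfying a Whitney property with exponent 1, in *Real Algebraic Geometry*, Lecture Notes in Mathematics 1524, Springer, 1992, 316–322.

[14] Lai, L. and Song, M., On the diameter of subgradient sequences in o-minimal structures, preprint (2025).

[15] Lewis, A. S., Luke, D. R. and Malick, J., Local linear convergence for alternating and averaged nonconvex projections, *Foundations of Computational Mathematics* **9** (2009), 485–513.

[16] Mostowski, T., Lipschitz equisingularity, *Dissertationes Mathematicae* **243** (1985).

[17] Nguyen, N. and Valette, G., Lipschitz stratifications in o-minimal structures, *Annales Scientifiques de l'École Normale Supérieure* **49** (2016), 399–421.

[18] Noll, D. and Rondepierre, A., On local convergence of the method of alternating projections, *Foundations of Computational Mathematics* **16** (2016), 425–455.

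[19] Parusiński, A., Lipschitz properties of semi-analytic sets, *Annales de l'Institut Fourier* **38** (1988), 189–213.

[20] Parusiński, A., Lipschitz stratification of subanalytic sets, *Annales Scientifiques de l'École Normale Supérieure* **27** (1994), 661–696.

[21] Powell, M. J. D., On search directions for minimization algorithms, *Mathematical Programming* **4** (1973), 193–201.

[22] Stein, E. M., Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.
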